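# The price of filtering partial conjunction hypotheses under positive dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial conjunction (PC) hypotheses are tested in order to find signals that replicate across studies. Their $p$-values are very conservative, so it pays to discard the large ones and apply the Benjamini–Hochberg procedure to the rescaled remainder. We determine the cost of this filtering when the $p$-values within each study are positively dependent. Contrary to an earlier claim, the filtered procedure, CoFilter, does not control the false discovery rate (FDR): at nominal level $\alpha$, its worst-case FDR has order $\alpha\log(1/\alpha)$. Rounding the number of selected hypotheses up to a randomly shifted geometric grid restores control in finite samples, and retains every discovery that CoFilter makes at level $\alpha/e$. The constant $e$ is optimal among all multiple testing procedures, already for two studies. With a data-driven selection threshold, the rounded procedure still controls the FDR, and in sparse Gaussian models it asymptotically attains the power of an oracle that knows the null distributions of the PC $p$-values.

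## 1. Introduction

Consider $n$ independent studies of the same $m$ features, for example $n$ cohorts in which the same genes are examined. Let $p_{ij}$ be the $p$-value of the *elementary* null hypothesis that feature $j$ has no effect in study $i$, and let $\mathcal P=(p_{ij})$. For $1\le r\le n$, the partial conjunction (PC) null hypothesis $H_j^{r/n}$ states that fewer than $r$ of the elementary null hypotheses in column $j$ are false (Benjamini and Heller, 2008). For $r\ge2$, rejecting it is a claim of replicability.

Two difficulties arise together when $m$ is large. A PC $p$-value is calibrated for a feature with $r-1$ overwhelming effects, so it is very conservative for the typical feature, which has none. In addition, the $p$-values within a study are dependent. Filtering addresses the first difficulty. This paper asks how much of its benefit survives the second.

### 1.1 Filtering partial conjunction hypotheses

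Put $\nu=n-r+1$, and let $\bar G$ be the survival function of the Gamma$(\nu,1)$ distribution. The PC $p$-value based on Fisher's combination is
$$q_j=\bar G(T_j),\qquad T_j=\text{the sum of the $\nu$ smallest of }-\log p_{1j},\dots,-\log p_{nj}.$$
Write $q_{(1)}\le\dots\le q_{(m)}$ for the ordered values and $N(t)=\#\{j:q_j\le t\}$. Let $N_0(t)$ and $N_1(t)$ be the same count among the true and the false PC null hypotheses. The false discovery proportion (FDP) is the fraction of the rejected PC hypotheses that are true, with $0/0=0$. The FDR is its expectation.

The CoFilter procedure of Dickhaus, Heller, Hoang and Rinott (2021), henceforth DHHR, selects the hypotheses with $q_j\le\tau$. It then applies the procedure of Benjamini and Hochberg (1995, BH) to the values $q_j/\tau$. Thus it rejects the hypotheses with the
$$\max\Big\{k\le N(\tau):\ q_{(k)}\le \frac{\alpha\tau k}{N(\tau)}\Big\}\tag{1}$$
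smallest PC $p$-values, where $\max\emptyset=0$. We denote this rejection set by $\mathcal C(\alpha,\tau)$. The multiplicity $m$ has been replaced by $N(\tau)/\tau$, which can be far smaller. DHHR justify the rescaling by a hazard rate inequality: if the elementary null $p$-values are uniform, then $\mathbb P(q_j\le t)/t$ is nondecreasing in $t$ under $H_j^{r/n}$.

This way of conditioning is due to Zhao, Small and Su (2019) and Ellis, Pecanka and Goeman (2020). It controls the FDR for independent $p$-values; the results of the latter paper under dependence concern the Bonferroni procedure. Among other remedies for conservativeness, AdaFilter (Wang et al., 2022) has a finite-sample FDR bound under independence and asymptotic control under weak dependence. Tran (2026) improves adaptive filtering for the family-wise error rate, and the method of Liu and Lin (2026) controls the FDR asymptotically. For two studies, Bogomolov and Heller (2018) take a different route, in which each study selects the hypotheses to be tested in the other.

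The standard dependence condition for BH is positive regression dependence on the subset of true nulls (PRDS; Benjamini and Yekutieli, 2001). When it holds within each study, BH applied to all the PC $p$-values controls the FDR (Bogomolov, 2023). Proposition 4.1 of DHHR asserts the same for CoFilter. Its proof conditions on the selected set. Under dependence, however, the selection of the other hypotheses carries information about $q_j$, so $q_j/\tau$ need not be valid given that set. We shall see that the assertion itself is false.

### 1.2 Contributions

Our main result, Theorem 3.1, identifies the price of filtering under PRDS as the factor $e$. The procedure of Section 2 controls the FDR at level $\alpha$ for every $m$, $n$ and $r$, and always contains $\mathcal C(\alpha/e,\tau)$. Conversely, for $r=n$ and $c>1/e$, no procedure that always contains $\mathcal C(c\alpha,\tau)$ controls the FDR once $\alpha$ is small and $m$ is large. The converse places no restriction on the form of the procedure. To our knowledge, the first part is the first valid finite-sample FDR guarantee for this type of filtering under PRDS.

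Section 4 shows what happens without the correction. The worst-case FDR of CoFilter has order $\alpha\log(1/\alpha)$ for every fixed $\tau<1$, and exceeds $0.086$ at $\alpha=0.05$. If $\tau$ is chosen to maximize the number of rejections, the FDR can be arbitrarily close to one.

Section 5 shows that the correction costs no power asymptotically when the replicated signals are sparse. In the Gaussian model, a data-driven version of the procedure matches the oracle threshold for the PC $p$-values, uniformly over the effect sizes and the correlations.

Several ideas are borrowed. Lemma 3.3 builds on the conditioning argument in DHHR's proof of their hazard rate inequality, a proof for which they acknowledge Yaming Yu. The telescoping sum in Section 3.2 is that of Benjamini and Yekutieli (2001), and the upper bound in Section 4 uses the linking argument of Su (2018). Randomly shifted geometric grids, and the constant $e$, are familiar from online bidding (Chrobak et al., 2008). Xu and Ramdas (2023) use another kind of random rounding in multiple testing.

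## 2. Testing multiple partial conjunction hypotheses under dependence

**Assumption 1.** The rows of $\mathcal P$ are independent. Whenever the elementary null hypothesis $(i,j)$ is true:

(a) $\mathbb P(p_{ij}\le t)/t$ is nondecreasing in $t\in(0,1]$;

(b) the conditional distribution of row $i$ given $p_{ij}=u$ is stochastically nondecreasing in $u$, in the coordinatewise order.

Part (b) is PRDS. Part (a) holds for uniform $p$-values, and for one-sided tests with continuous statistics in families with monotone likelihood ratio. The assumption therefore covers one-sided tests of normal means with nonnegative correlations within each study. Part (b) also holds if the row is a nondecreasing function of independent uniform variables, and each null entry equals one of these variables. All our counterexamples have this form.

**Algorithm 2.1 (Rounded CoFilter).**

(i) Compute $q_1,\dots,q_m$ and $N(\tau)$. If $N(\tau)=0$, reject nothing.

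(ii) Draw $U$ uniformly from $[0,1)$, independently of the data. Let $\hat v$ be the smallest element of $\mathcal V=\{e^{U+k}:k=0,1,\dots\}$ that is at least $N(\tau)$.

(iii) Apply (1) with the denominator $N(\tau)$ replaced by $\hat v$.

Denote the rejection set by $\mathcal R(\alpha,\tau)$. Since $N(\tau)\le\hat v<eN(\tau)$, for every value of $U$ we have
$$\mathcal C(\alpha/e,\tau)\subseteq\mathcal R(\alpha,\tau)\subseteq\mathcal C(\alpha,\tau).\tag{2}$$

The threshold can be set in two ways.

1. **Fixed threshold.** Specify $\tau$ before seeing the data.
2. **Data-driven threshold.** Specify candidates $\tau_k$ and weights $w_k>0$ with $\sum_kw_k\le1$, and report the largest of the nested sets $\mathcal R(\alpha w_k,\tau_k)$. We write $\mathcal R^*(\alpha)$ for the result when $\tau_k=2^{-k}$ and $w_k=1/\{k(k+1)\}$, $k\ge1$.

## 3. Main theorem and proof

By a *procedure* we mean any measurable, possibly randomized, rule that maps $\mathcal P$ to a set of rejected PC hypotheses.

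**Theorem 3.1.** *Let $\tau\in(0,1)$.*

*(i) Under Assumption 1, for all $m$, $n$, $r$ and $\alpha\in(0,1)$,*
$$\mathrm{FDR}\{\mathcal R(\alpha,\tau)\}\le\alpha\,\mathbb E\Big[\frac{N_0(\tau)}{N(\tau)\vee1}\Big]\le\alpha .$$

*(ii) Let $r=n$ and $c>1/e$. There are $\alpha_*>0$ and $m_*$ such that the following holds for $\alpha\le\alpha_*$ and $m\ge m_*$. Every procedure whose rejection set always contains $\mathcal C(c\alpha,\tau)$ has FDR greater than $\alpha$ under some distribution that satisfies Assumption 1 and has uniform elementary null $p$-values.*

**Corollary 3.2.** *Under Assumption 1, the procedure with a data-driven threshold has FDR at most $\alpha$.*

*Proof.* Its FDP equals the FDP of one of the sets $\mathcal R(\alpha w_k,\tau_k)$, so it is at most the sum of their FDPs. By Theorem 3.1(i), this sum has expectation at most $\alpha\sum_kw_k$. ∎

The case $r=n=1$ is included, so the theorem also applies to conservative one-sided tests in a single study.

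### 3.1 A hazard rate inequality under dependence

The marginal inequality of DHHR says nothing about the other columns. We need a version that controls them jointly with $q_j$.

**Lemma 3.3.** *Let Assumption 1 hold and let $H_j^{r/n}$ be true. If $\psi$ is bounded, measurable, nonnegative and coordinatewise nondecreasing, then*
$$t\mapsto t^{-1}\,\mathbb E\big[\psi(\mathcal P)\,\mathbb I(q_j\le t)\big]$$
*is nondecreasing on $(0,1]$.*

*Proof.* Relabel the studies so that the elementary null hypotheses $(1,j),\dots,(\nu,j)$ are true, and condition on the remaining rows. By independence of the rows and Assumption 1(b),
$$\bar\psi(u_1,\dots,u_\nu)=\mathbb E[\psi(\mathcal P)\mid p_{1j}=u_1,\dots,p_{\nu j}=u_\nu]$$
is nondecreasing in each argument. We may replace $\psi(\mathcal P)$ by $\bar\psi(p_{1j},\dots,p_{\nu j})$.

Let $F_i$ be the distribution function of $p_{ij}$, and represent $p_{ij}=F_i^{-1}(e^{-Z_i})$ with independent standard exponential $Z_1,\dots,Z_\nu$. Assumption 1(a) gives $F_i^{-1}(u)\ge u$. It also gives $F_i^{-1}(\lambda u)\le\lambda F_i^{-1}(u)$ for $1\le\lambda\le1/u$. Hence $x_i(z)=-\log F_i^{-1}(e^{-z})$ is nondecreasing and 1-Lipschitz, with $x_i(0)=0$.

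The sum $S=\sum_iZ_i$ has survival function $\bar G$ and is independent of the proportions $D_i=Z_i/S$. Condition on these proportions too. Then $\bar\psi=\phi(S)$, with $\phi$ nonnegative and nonincreasing. Also $T_j=T(S)$, where $T(s)$ is the smallest sum of $\nu$ terms chosen from $x_1(sD_1),\dots,x_\nu(sD_\nu)$ and $r-1$ constants in $[0,\infty]$. Because $\sum_iD_i=1$, the function $T$ is nondecreasing and 1-Lipschitz, and $T(0)=0$.

For $y\ge0$ let $\sigma(y)=\inf\{s\ge0:T(s)\ge y\}$. The properties of $T$ imply that $\sigma(y)-y$ is nonnegative and nondecreasing. If $t=\bar G(y)$, then $q_j\le t$ exactly when $S\ge\sigma(y)$. The conditional version of the quantity in the lemma is therefore
$$\mathbb E[\phi(S)\mid S\ge\sigma(y)]\cdot\frac{\bar G(\sigma(y))}{\bar G(y)},$$
read as zero when $\sigma(y)=\infty$. The first factor is nonincreasing in $y$. So is the second, because $\bar G$ is log-concave, which makes $\bar G(y+d)/\bar G(y)$ nonincreasing in both $y$ and $d\ge0$. The product is thus nondecreasing in $t$, and taking expectations completes the proof. ∎

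With $\psi\equiv1$, the lemma gives the conditional validity under composite elementary nulls that DHHR conjecture in their discussion.

### 3.2 Proof of Theorem 3.1(i)

Condition on $U$. For $v\in\mathcal V$, put $c_k=\min(\alpha\tau k/v,\tau)$ and $R_v=\max\{k:q_{(k)}\le c_k\}$. On the event $\hat v=v$ we have $N(\tau)\le v$, and the algorithm makes $R_v$ rejections. If $R_v\geq1$, these are the hypotheses with $q_j\le c_{R_v}$.

Fix a true $H_j^{r/n}$, and write $\mu_t(A)=\mathbb P(A,\ q_j\le t)/t$. Both $R_v$ and $N(\tau)$ are nonincreasing functions of $\mathcal P$. Thus the indicator of
$$A_k=\{R_v\le k,\ N(\tau)\le v\}$$
is nondecreasing, and by Lemma 3.3, $\mu_t(A_k)$ is nondecreasing in $t$. The contribution of hypothesis $j$ to the FDR on the event $\hat v=v$ is at most
$$
\begin{aligned}
\sum_{k=1}^m\frac1k\,\mathbb P\big(q_j\le c_k,\ R_v=k,\ N(\tau)\le v\big)
&\le\frac{\alpha\tau}{v}\sum_{k=1}^m\big\{\mu_{c_k}(A_k)-\mu_{c_k}(A_{k-1})\big\}\\
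&\le\frac{\alpha\tau}{v}\,\mu_{c_m}(A_m)\\
&\le\frac{\alpha}{v}\,\mathbb P\big(q_j\le\tau,\ N(\tau)\le v\big).
\end{aligned}
$$
The second inequality uses $\mu_{c_k}(A_{k-1})\ge\mu_{c_{k-1}}(A_{k-1})$ for $k\ge2$, and the third uses $c_m\le\tau$. Summing over $j$ and $v$, we obtain
$$\mathrm{FDR}\le\alpha\,\mathbb E\Big[N_0(\tau)\sum_{v\in\mathcal V,\ v\ge N(\tau)}\frac1v\Big].\tag{3}$$
For fixed $s\ge1$, the average of $\sum_{v\in\mathcal V,\,v\ge s}1/v$ over $U$ is $\int_{\log s}^\infty e^{-x}dx=1/s$. This proves (i). ∎

*Remark.* Randomization can be avoided. Take $\mathcal V=\{1,2,4,\dots\}$ and run the algorithm at level $\alpha/2$. By (3), the FDR is at most $\alpha$, and the rejection set contains $\mathcal C(\alpha/4,\tau)$.

### 3.3 Proof of Theorem 3.1(ii)

We place groups of non-null $p$-values at several scales, so that a null $p$-value falling among them cannot be recognized. The number of selected hypotheses depends on the scale at which it falls. FDR control then imposes linear constraints on how a procedure divides its rejections among the scales.

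Suppose (ii) fails for some $c>1/e$. We may assume $c\le1$. Then there is a sequence of pairs $(\alpha,m)$ with $\alpha\to0$ and $m\to\infty$, and for each pair a procedure that contains $\mathcal C(c\alpha,\tau)$ and has FDR at most $\alpha$ under all the distributions in question. Limits are taken along this sequence. Rows $2,\dots,n$ will consist of false nulls with $p$-value zero, so that $q_j=p_{1j}$.

Fix integers $J,K,L\ge2$ and put $\rho=1+1/J$. For $l=1,\dots,L$ let
$$\sigma_l=\frac{\tau m}{4\rho^{l}},\qquad b_l=K^{l+1},\qquad t_l=\frac{c\alpha\tau b_l}{\sigma_l}.$$
Set $t_0=0$, $t_{L+1}=\tau$ and $t_{L+2}=1$, and call $(t_{l-1},t_l]$ *cell $l$*. Note that $mt_L\to0$, and that $t_{l-1}\le t_l/K$ for $l\le L$.

**Step 1: a family of distributions.** Choose $I\in\{1,\dots,L\}$ and a nondecreasing map $\iota:\{1,\dots,L+2\}\to\{1,\dots,I\}$. Independently, draw $B_l$ uniformly from $\{b_l,\dots,b_l+K-1\}$ for each $l\le L$, and $D$ uniformly from $\{1,\dots,\lfloor m^{2/3}\rfloor\}$. The first row consists of the following entries, arranged in uniformly random order.

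- There are $m_0=\lfloor(1-1/K)\sigma_I/\tau\rfloor$ independent uniform null $p$-values. Let $\Lambda$ be the cell containing the smallest of them.
- For each $l\le L$, there are $B_l$ non-null $p$-values in cell $l$.
- The remaining entries are non-null. The first $d$ of them lie in cell $L+1$ and the others in cell $L+2$, where
$$d=\lfloor\sigma_{\iota(\Lambda)}\rfloor-D-\lfloor\tau m_0\rfloor-\sum_{l\le L}B_l .$$

The relative position of each non-null value within its cell is given by its own independent uniform variable. For large $m$ we have $0\le d\le m/4$ and $m_0\le m/4$, so the construction is possible.

Increasing a null $p$-value cannot increase $d$. Given $B=(B_l)$, $D$ and the ordering, the row is therefore a nondecreasing function of independent uniform variables, and Assumption 1 holds. The FDR is at most $\alpha$ given these quantities, and hence also after averaging over them.

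**Step 2: reduction to cell counts.** Let $x=(x_1,\dots,x_{L+2})$ count all the $p$-values in each cell, and let $y$ count the null ones. Given $(x,y)$, the assignment of indices to cells is uniformly random, and the values are independent and uniform within their cells. Given the values as well, the nulls in cell $l$ form a uniformly random subset of size $y_l$.

Let $\pi_l(x)$ be the conditional expectation, given $x$, of the fraction of the rejections that lie in cell $l$. By the preceding description, this function does not depend on $(I,\iota)$, and
$$\mathrm{FDR}=\mathbb E\sum_{l=1}^{L+2}\frac{y_l}{x_l}\,\pi_l(x).\tag{4}$$

The vector $x$ is determined by $x_1,\dots,x_L$ and $N(\tau)$. For $i\le L$, let $Q_i$ be the distribution of $x$ obtained by setting $x_l=B_l$ for $l\le L$ and $N(\tau)=\lfloor\sigma_i\rfloor-D$. Define
$$\pi(l\mid i)=\int\pi_l\,dQ_i .$$

**Step 3: constraints on $\pi$.** Under $Q_i$ we have $N(t_i)\ge b_i$ and $N(\tau)\le\sigma_i$. So $\mathcal C(c\alpha,\tau)$ contains every hypothesis in cells $1,\dots,i$. There are then at least $b_i$ rejections, of which at most $\sum_{l<i}B_l\le4b_i/K$ lie in cells below $i$. Hence
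$$\sum_{l=i}^{L+2}\pi(l\mid i)\ge1-4/K.\tag{5}$$

Now return to the distributions of Step 1. Let $E_0$ be the event that no null $p$-value is at most $t_L$. For $1\le l\le L$, let $E_l$ be the event that exactly one is, and that it lies in cell $l$. By construction,
$$N(\tau)=\lfloor\sigma_{\iota(\Lambda)}\rfloor-D+\Delta,\qquad \Delta=N_0(\tau)-\lfloor\tau m_0\rfloor .$$
Given any one of these events, $\Delta$ is independent of $(B,D)$ and $\mathbb E|\Delta|=O(\sqrt m)$. Shifting $D$ by $\Delta$ thus changes its distribution by $o(1)$ in total variation. Shifting $B_l$ by one changes its distribution by $1/K$.

First take $\iota\equiv I$. Since $\mathbb P(E_0)\to1$, the distribution of $x$ is within $o(1)$ of $Q_I$. Also $y_{L+1}/m$ and $y_{L+2}/m$ converge in probability to positive constants. As $\alpha\to0$, (4) forces
$$\pi(L+1\mid I)+\pi(L+2\mid I)\to0.\tag{6}$$

Next take a general $\iota$ and $1\le l\le L$. Given $E_l$, the distribution of $x$ is within $1/K+o(1)$ of $Q_{\iota(l)}$, and $y_l/x_l\ge1/\{b_l(1+1/K)\}$. Moreover,
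$$\mathbb P(E_l)=m_0(t_l-t_{l-1})(1-t_L)^{m_0-1}\ge\{(1-1/K)^2-o(1)\}\,c\alpha\rho^{\,l-I}b_l .$$
The events $E_l$ are disjoint, so (4) gives
$$\frac{(1-1/K)^2}{1+1/K}\;c\sum_{l=1}^L\rho^{\,l-I}\big\{\pi(l\mid\iota(l))-1/K\big\}_+\le1+o(1).\tag{7}$$

For each $K$, take a subsequential limit of the finitely many numbers $\pi(l\mid i)$. Then take a subsequential limit as $K\to\infty$, and keep the same notation. By (5)–(7), the limits satisfy
$$\sum_{l=i}^L\pi(l\mid i)=1,\qquad c\sum_{l=1}^L\rho^{\,l-I}\pi(l\mid\iota(l))\le1\tag{8}$$
for all $i$, $I$ and $\iota$. Set $\pi(l\mid i)=0$ for all $l>L$.

**Step 4: the constraints force $c\le1/e$.** For $0\le k\le J$, choose $\iota(l)=\max\{1,\min(l-k,I)\}$ in (8). This gives
$$c\rho^k\sum_{i\le I}\rho^{\,i-I}\pi(i+k\mid i)+c\sum_{h>k}\rho^h\pi(I+h\mid I)\le1 .$$
Put $f_k=L^{-1}\sum_{i\le L}\pi(i+k\mid i)$, so that $\sum_{k\ge0}f_k=1$. Average the last inequality over $I=1,\dots,L$, using
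$$\sum_{I=i}^L\rho^{\,i-I}=(J+1)(1-\rho^{\,i-L-1}),\qquad \sum_{i\le L}\rho^{\,i-L-1}\le J,\qquad c\rho^k\le e .$$
The result is
$$c(J+1)\rho^kf_k+c\sum_{h>k}\rho^hf_h\le1+\frac{eJ(J+1)}L,\qquad 0\le k\le J.\tag{9}$$

Let $W_k=(k+1)\rho^{-k}$. Then $0=W_{-1}\le W_0\le\dots\le W_J$. Multiply (9) by $W_k-W_{k-1}$ and sum over $k$. For $k\le J$, the coefficient of $f_k$ on the left is
$$c\rho^k\{(J+1)W_k-JW_{k-1}\}=c(J+1).$$
For $k>J$, it is $c\rho^kW_J\ge c(J+1)$. Since the $f_k$ sum to one and $W_J=(J+1)\rho^{-J}$, we obtain
$$c\le(1+1/J)^{-J}\Big\{1+\frac{eJ(J+1)}L\Big\}.$$
Letting $L\to\infty$ and then $J\to\infty$ gives $c\le1/e$, a contradiction. ∎

## 4. The FDR without rounding

Theorem 3.1(ii) already implies that CoFilter can exceed its nominal level. The next result shows, for every $r$ and $n$, that no constant reduction of the level repairs it.

**Proposition 4.1.** *Fix $1\le r\le n$ and $\tau\in(0,1)$. Let $\Psi(\alpha)$ be the supremum of the FDR of $\mathcal C(\alpha,\tau)$ over all $m$ and all distributions satisfying Assumption 1. For $\alpha\le1/e$ and every integer $L\ge1$,*
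$$\alpha(1-\alpha)e^{-\alpha L}\sum_{l=1}^L\frac1l\ \le\ \Psi(\alpha)\ \le\ e\,\alpha\log(1/\alpha).$$
*The lower bound holds already with independent uniform elementary null $p$-values.*

Taking $L=\lfloor1/\{\alpha\log(1/\alpha)\}\rfloor$ gives the lower bound $\{1-o(1)\}\,\alpha\log(1/\alpha)$ as $\alpha\to0$. Taking $L=7$ gives $\Psi(0.05)>0.086$. In the example below, every subvector of every row is PRDS, so the hypotheses of Proposition 4.1 of DHHR are met.

*Proof.* **Upper bound.** Suppose CoFilter makes $R\ge1$ rejections, of which $V\ge yR$ are false. Then the $V$th smallest null PC $p$-value is at most
$$\frac{\alpha\tau R}{N(\tau)}\le\frac{(\alpha/y)\,\tau V}{N_0(\tau)}.$$
So CoFilter at level $\alpha/y$, applied to the null columns alone, makes a rejection. By (2), Algorithm 2.1 at level $e\alpha/y$ does too. Theorem 3.1(i), applied to those columns, yields $\mathbb P(\mathrm{FDP}\ge y)\le e\alpha/y$ for $y>e\alpha$. Integrating $\min(1,e\alpha/y)$ over $y\in(0,1)$ gives $e\alpha\log(1/\alpha)$.

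**Lower bound.** Fix $0<\delta<1-\alpha$, and let $m_0\to\infty$. Put $s=\tau m_0$ and $d=\lceil2\delta s\rceil$. For $1\le l\le L+1$, define
$$\sigma_l=(1+\delta)s+(L-l)d,\qquad a_l=\alpha\tau/\sigma_l,\qquad t_l=l\,a_l ,$$
and let $t_0=t_1/\log m_0$.

Take $m_0$ null columns, with independent uniform entries in the first $\nu$ rows and zeros in the others. Their PC $p$-values are independent and uniform. Add two kinds of columns in which all the elementary hypotheses are false.

- For each $l=2,\dots,L$, add one constant column with PC $p$-value $t_l$.
- For each null column $j$ and each $1\le l<L$, add $d$ *copies* with entries $p_{ij}^{\epsilon_l}$, where $\epsilon_l=\bar G^{-1}(\tau)/\bar G^{-1}(t_l)$.

A copy has Fisher statistic $\epsilon_lT_j$, so it is selected exactly when $q_j\le t_l$. Each row is a nondecreasing function of its own uniform variables, so Assumption 1 holds.

For a null column $j$, let $A_j$ be the event that the other $m_0-1$ null PC $p$-values have these two properties:

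- the number selected, plus $L$, lies in $((1-\delta)s,(1+\delta)s]$;
- for every $k$, the $k$th smallest exceeds $a_{L+1}(L+k)$.

The first property has probability tending to one. For the second we use the identity of Simes (1986): for $M$ independent uniform variables and $z\in[0,1]$, the $k$th smallest exceeds $kz/M$ for all $k$ with probability $1-z$. Apply it conditionally on all the values exceeding $a_{L+1}L$. This gives
$$\mathbb P(A_j)\to(1-\alpha')e^{-\alpha'L},\qquad \alpha'=\lim m_0a_{L+1}=\frac{\alpha}{1-\delta}.$$

Suppose $A_j$ occurs and $t_{l-1}<q_j\le t_l$, where $1\le l\le L$. Exactly $(L-l)d$ copies are selected, so $\sigma_{l+1}<N(\tau)\le\sigma_l$. CoFilter therefore uses critical values $ka$ with $a_l\le a<a_{l+1}$.

Since $\bar G^{-1}(t_0)/\bar G^{-1}(t_L)\to1$, every selected copy has PC $p$-value $\tau-o(1)>\alpha\tau$, and is not rejected. If $k\ge1$ other nulls were rejected, there would be at most $L+k$ rejections in all, contradicting the second property of $A_j$. Only $q_j,t_2,\dots,t_L$ remain. Their $l$th smallest is at most $t_l\le la$, while for $k>l$ their $k$th smallest is $t_k>ka$. There are thus exactly $l$ rejections, one of them false.

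These events are disjoint for different pairs $(j,l)$, so
$$\mathrm{FDR}\ge m_0\,\mathbb P(A_j)\sum_{l=1}^L\frac{t_l-t_{l-1}}{l}.$$
Here $t_l-t_{l-1}\ge\{1-o(1)\}a_1$ and $m_0a_1\to\alpha/\{1+(2L-1)\delta\}$. Let $m_0\to\infty$ and then $\delta\to0$. ∎

DHHR also propose choosing $\tau$ from a grid so as to maximize the number of rejections, and justify this asymptotically under weak dependence. Under PRDS, some division of the level among the candidates, as in Corollary 3.2, is unavoidable.

**Proposition 4.2.** *Let $r=n\ge2$ and $\alpha_1,\dots,\alpha_K\in(0,1)$. There are thresholds $\tau_1,\dots,\tau_K$ and a distribution satisfying Assumption 1 under which every procedure containing $\bigcup_k\mathcal C(\alpha_k,\tau_k)$ has FDR at least $1-\exp\{-\sum_k\alpha_k/(2e)\}$.*

*Proof.* Choose $\tau_k=1/M_k$, with integers $M_k\ge2$, so that $\omega_k=\alpha_k\tau_k/2$ exceeds $\tau_{k-1}$ for $k\ge2$. Divide the columns into $K$ classes. Class $k$ has $M_k$ blocks of $n_k$ identical columns, where $n_k\ge1$ is at least the total number of columns in the earlier classes. In the first row, each block has its own independent uniform null $p$-value. The other rows contain false nulls with $p$-value $\omega_k$. All the PC null hypotheses are true, and each PC $p$-value is the maximum of its column.

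Consider the event that one uniform variable of class $k$ is at most $\omega_k$ and all the others in that class exceed $\tau_k$. Its probability is $M_k\omega_k(1-1/M_k)^{M_k-1}\ge\alpha_k/(2e)$. On this event $N(\omega_k)\ge n_k$ and $N(\tau_k)\le2n_k$, so $\mathcal C(\alpha_k,\tau_k)$ is nonempty and the FDP is one. The $K$ events are independent, which gives the bound. ∎

## 5. Power in sparse Gaussian models

Let $p_{ij}=1-\Phi(Y_{ij})$ test $\theta_{ij}\le0$, where $Y_{ij}\sim N(\theta_{ij},1)$. Suppose the rows are independent Gaussian vectors with nonnegative correlations. Let $m_1\ge1$ be the number of false PC null hypotheses, and define power as the expected fraction of them that are rejected. Let $m_{00}$ be the number of columns in which all the means are zero.

An oracle that knows the null distributions of the PC $p$-values can compute
$$t^*=\max\{t\in[0,1]:\ \mathbb EN_0(t)\le m_1\}.$$
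Rejecting all $q_j\le t^*$ has power $\beta^*=\mathbb EN_1(t^*)/m_1$. This is a generous benchmark, since every fixed threshold $t$ whose marginal FDR, $\mathbb EN_0(t)/\mathbb EN(t)$, is at most $1/2$ satisfies $t\le t^*$.

**Theorem 5.1.** *The procedure $\mathcal R^*(\alpha)$ has FDR at most $\alpha$. If $m_{00}/m_1\ge16$, its power is at least*
$$\beta^*-C\,\frac{\log\log(m_{00}/m_1)}{\sqrt{\log(m_{00}/m_1)}},$$
*where $C$ depends only on $n$ and $\alpha$.*

The proof is in the appendix. The bound is uniform over the means, including those of the features with effects in fewer than $r$ studies.

No fixed selection threshold has this property. Take $r\ge2$, independent entries, and $m_1=\lfloor m^{1-b}\rfloor$ with $0<b<1$. Let the signals have mean $\sqrt{2\gamma\log m}$ in every study, and let all other means be zero. A signal then has $q_j=m^{-\nu\gamma+o_P(1)}$. For a null column, the inequality $T_j\le(\nu/n)\sum_i(-\log p_{ij})$ gives $\mathbb P(q_j\le t)\le t^{n/\nu+o(1)}$ as $t\to0$. Hence $t^*\ge m^{-b\nu/n-o(1)}$, and the power of $\mathcal R^*(\alpha)$ tends to one whenever $\gamma>b/n$.

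In contrast, BH and CoFilter with fixed $\tau$ have rejection threshold $O_P(R/m)$ when they make $R$ rejections. If $\gamma<b/\nu$ and $R\le m_1\log m$, they find a vanishing fraction of the signals. If $R>m_1\log m$, their FDP is at least $1-1/\log m$. This has probability at most $\alpha+o(1)$, since both control the FDR under independence. Their power is therefore at most $\alpha+o(1)$ throughout the range $b/n<\gamma<b/\nu$.

## 6. Discussion

Filtering can gain an unbounded factor in the critical values, and under PRDS it costs a factor of at most $e$. The Crohn's disease analysis of DHHR gives a sense of scale. With $m=953{,}241$ and $\tau=0.1$, they select $30{,}385$, $7{,}328$ and $1{,}973$ hypotheses for $r=2,3,4$. The gains $\tau m/N(\tau)$ are $3.1$, $13.0$ and $48.3$. All exceed $e$, so on these data the critical values of Algorithm 2.1 exceed those of BH for every value of $U$. Those tests are two-sided, however, and correlated two-sided tests need not satisfy PRDS.

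Theorem 3.1(i) uses Fisher's combination only through Lemma 3.3, so it holds for any $p$-values with the property stated there. The optimality of $e$ is proved for $r=n$ and small $\alpha$. Whether a smaller constant suffices for $r<n$, or at a fixed conventional level, remains open. Our counterexamples are also not Gaussian, and the worst-case FDR of unrounded CoFilter under nonnegative Gaussian correlations remains to be determined.

## Appendix: Proof of Theorem 5.1

FDR control follows from Corollary 3.2. For the power, put $\lambda=\log(1/t^*)$. If all the entries of a column are at most $t/\nu$, then its PC $p$-value is at most $\bar G(\nu\log(\nu/t))\le t$, by a union bound. Thus $m_{00}(t^*/\nu)^n\le m_1$, or equivalently
$$\lambda\ge n^{-1}\log(m_{00}/m_1)-\log\nu .$$
By enlarging $C$, we may assume that $\lambda$ is larger than any given constant depending on $n$ and $\alpha$. It suffices to bound the loss of power by a constant multiple of $\log\lambda/\sqrt\lambda$.

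Let $t=t^*\lambda^{-5}$, and choose $k$ with $t^*/2<\tau_k\le t^*$. Then $w_k\ge1/(4\lambda^2)$ and $t\le\tau_k$. Since $\mathbb EN(\tau_k)\le2m_1$, we have $N(\tau_k)\le\lambda m_1$ with probability at least $1-2/\lambda$. If in addition $N_1(t)\ge m_1/\lambda$, then
$$\frac{\alpha w_k}{e}\cdot\frac{\tau_kN(t)}{N(\tau_k)}\ge\frac{\alpha t^*}{8e\lambda^4}\ge t .$$
By (2), $\mathcal R^*(\alpha)$ then contains every hypothesis with $q_j\le t$. The event $N_1(t)<m_1/\lambda$ contributes at most $1/\lambda$ to $\mathbb EN_1(t)/m_1$. The power is therefore at least
$$\frac{\mathbb EN_1(t)}{m_1}-\frac3\lambda\ \ge\ \beta^*-\frac3\lambda-\max_j\mathbb P(t<q_j\le t^*).\tag{10}$$

To bound the last term, let $y=\bar G^{-1}(t^*)$ and $y'=\bar G^{-1}(t)$. Since $\bar G(x)\ge e^{-x}$, we have $y\ge\lambda$. The hazard rate of $\bar G$ tends to one, so $y'-y\le10\log\lambda$.

Put $g(z)=-\log\{1-\Phi(z)\}$. If $t<q_j\le t^*$, then some set $A$ of $\nu$ studies satisfies
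$$y\le\sum_{i\in A}g(Y_{ij})<y',$$
and some $i\in A$ has $g(Y_{ij})\ge\lambda/\nu$. For large $z$ we have $g'(z)\ge z\ge\sqrt{g(z)}$, so $g'\ge\sqrt{\lambda/\nu}$ wherever $g\ge\lambda/\nu$. Given the other entries of the column, these conditions confine $Y_{ij}$ to an interval of length at most $10\sqrt{\nu/\lambda}\,\log\lambda$. The variable $Y_{ij}$ is independent of those entries, and its density is bounded by one. Summing over $A$ and $i$ gives
$$\mathbb P(t<q_j\le t^*)\le10\,\nu^{3/2}\binom n\nu\frac{\log\lambda}{\sqrt\lambda}.$$
Substituting in (10) completes the proof. ∎
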